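\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\Bbar}{\bar{\mathbf B}}
\newcommand{\Bbre}{\breve{\mathbf B}}
\newcommand{\Ebar}{\bar{\mathbf E}}
\newcommand{\Fbar}{\bar{\mathbf F}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Artificial Delay Based ARC of Uncertain EL Systems: A Short Proof of the Stability Theorem by Infeasibility, and a Feasible Conditional Version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Roy, Kar, Lee, Tsagarakis and Caldwell that an Euler--Lagrange system under Time-Delayed Adaptive Robust Control (TARC) is uniformly ultimately bounded whenever a certain block matrix is positive definite. One test vector shows that this matrix is never positive definite. The theorem therefore holds exactly as stated, but vacuously. A second short argument derives the intended bound on the tracking error directly. It needs only two principal submatrices to be positive definite, which is feasible, together with an a priori integral bound on a closed-loop perturbation that the original proof also assumes. Neither argument uses a Lyapunov--Krasovskii functional or a case analysis of the adaptive law. Finally, an example shows that, for every design, the switching gain can diverge under arbitrarily small disturbances, and that in the error dynamics the integral bound cannot be replaced by a bound on the time-delayed estimation error.
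\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\lambda_{\min}(\m X)$}]
\item[$\varphi_h$] The signal $t\mapsto\varphi(t-h)$.
\item[$\m X>\m 0$] $\m X$ is symmetric and positive definite.
\item[$\lambda_{\min}(\m X)$] Least eigenvalue of a symmetric matrix $\m X$.
\item[$\|\cdot\|$] Euclidean norm, or the induced matrix norm.
\item[$\m x^*$] Conjugate transpose of $\m x$.
\end{IEEEdescription}

\section{Introduction}
\subsection{Background and Motivation}
\IEEEPARstart{T}{racking} control of an Euler--Lagrange (EL) system is difficult when the model is uncertain and only the position is measured. Time-Delayed Control (TDC) \cite{hsia,youcef} addresses the first difficulty through time-delayed estimation (TDE), which replaces the unknown dynamics by their value a short time earlier. Algebraic differentiators \cite{reger} address the second by integrating past positions against a polynomial kernel. Time-Delayed Adaptive Robust Control (TARC) combines the two with an adaptive-robust control (ARC) term. It originates with Roy and Kar \cite{roykar}, and the form studied here is that of Roy, Kar, Lee, Tsagarakis and Caldwell \cite{source}.

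The main result of \cite{source}, its Theorem~2, states that the closed loop is uniformly ultimately bounded (UUB) if the design satisfies a matrix inequality $\Th>\m 0$. Its proof, like the closely related one in \cite{roykar}, differentiates a large Lyapunov--Krasovskii functional and treats the branches of the adaptive law separately. No other proof is known to the present author. Both arguments rely on a constant bound for the TDE error. Harandi \cite{harandi} has observed that the usual justification of such a bound presupposes stability. Recently, Paul and Jagtap \cite{paul} proved boundedness for a delay-based position feedback by first bounding its gain; their controller is of funnel type, and their result does not cover TARC. It is therefore useful to have a short argument which shows what the condition $\Th>\m 0$ does and does not provide.

\subsection{Contributions}
The first contribution is a proof of \cite[Theorem~2]{source}, with no added assumption, in a few lines of linear algebra (Theorem~\ref{th:main}). It shows that \emph{no choice of parameters satisfies $\Th>\m 0$}.

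A vacuous statement gives no information about trajectories. The second contribution is thus a short direct proof of the bound on the tracking error that the analysis in \cite{source} aims at (Theorem~\ref{th:feas}). It uses a feasible part of the condition $\Th>\m 0$ and one of the three a priori bounds used in that analysis (Assumption~\ref{as:gamma}). Proposition~\ref{pr:limits}, on which neither proof depends, shows that this assumption cannot be exchanged for a bound on the TDE error, and that the conclusion cannot be extended to the switching gain.

Several ingredients are borrowed. The model transformation and the use of Young's inequality in Theorem~\ref{th:feas} are those of \cite{roykar,source}, applied here to a single exponential solution. Reading a Lyapunov--Krasovskii condition in the frequency domain is an established idea \cite{zhang,gu}. The example behind Proposition~\ref{pr:limits} is an instance of the classical parameter drift of adaptive control \cite{ioannou}.

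\subsection{Organization}
Section~\ref{sec:design} recalls the controller and the stability condition, and compares the proofs. Section~\ref{sec:stab} contains the proofs, the example and a rule for selecting parameters. Conclusions are drawn in Section~\ref{sec:concl}.

\section{Controller and Stability Condition}\label{sec:design}
\subsection{Time-Delayed Adaptive Robust Control}
The plant and the control law of \cite{source} are
\begin{gather}
\m M(\m q)\ddot{\m q}+\m N=\btau,\qquad
\btau=\btau_h+\hat{\m M}\big(\m u-\hat{\m q}^{(2)}_h\big),\label{plant}\\
\m u=\ddot{\m q}^d-\m K_1\m e_1-\m K_2\big(\hat{\m q}^{(1)}-\dot{\m q}^d\big)+\Delta\m u.\label{aux}
\end{gather}
Here $\m q\in\mathbb R^n$ is the position, $\m q^d$ is the reference, $\m e_1=\m q-\m q^d$, and $\m N$ collects the remaining dynamics and the disturbance torque. The matrix $\hat{\m M}$ is constant, the gains $\m K_1,\m K_2$ are positive definite, and $h>0$. The derivatives are estimated over a window $\varsigma>0$ by
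\[
\hat{\m q}^{(j)}(t)=\int_{-\varsigma}^0\Omega_j(\psi)\m q(t+\psi)\dd\psi,\qquad j=1,2,
\]
where $\Omega_j(\psi)=\varsigma^{-j-1}p_j(\psi/\varsigma)$. The $p_j$ are fixed polynomials \cite{reger} whose coefficients play no role below. Put
\begin{gather*}
\m A_1=\begin{bmatrix}\m 0&\m I\\ \m 0&\m 0\end{bmatrix},\quad
\m B_1=\begin{bmatrix}\m 0&\m 0\\ -\m K_1&-\m K_2\end{bmatrix},\quad
\m B=\begin{bmatrix}\m 0\\ \m I\end{bmatrix},\\
\Bbar=\begin{bmatrix}\m 0&\m 0\\ \m K_2&\m 0\end{bmatrix},\quad
\Bbre=\begin{bmatrix}\m 0&\m 0\\ \m 0&\m K_2\end{bmatrix},\quad
\m e=\begin{bmatrix}\m e_1\\ \dot{\m e}_1\end{bmatrix}.
\end{gather*}
The matrix $\m A=\m A_1+\m B_1$ is taken to be Hurwitz, and $\m P>\m 0$ solves
\begin{equation}\label{lyap}
\m A^T\m P+\m P\m A=-\m Q
\end{equation}
for a chosen $\m Q>\m 0$. Let $\m P_2$ be the lower left block of $\m P$, and let $\m s=\m P_2\m e_1$. The switching term and its gain obey
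\begin{align}
\Delta\m u&=-\alpha\hat c\,\m s/\max\{\|\m s\|,\epsilon\},\label{switch}\\
\dot{\hat c}&=\begin{cases}
\phantom{-}\bar c\,\|\m s\|,&\hat c\le\gamma\ \text{ or }\ \|\m s\|>\|\m s_h\|,\\
-\underline c\,\|\m s\|,&\text{otherwise},
\end{cases}\label{adapt}
\end{align}
with $\alpha\ge1$, positive constants $\epsilon,\gamma,\bar c,\underline c$, and $\hat c(t_0)>\gamma$. The level $\gamma$ acts as a floor, along which $\hat c$ may slide.

\subsection{Error Dynamics and the Matrix Condition}
The closed loop is written in \cite{source} as
\begin{align}
\dot{\m e}&=\m A_1\m e+\m B_1\m e_h-\Bbar\!\int_{-\varsigma}^0\!\Omega_1(\psi)\m e(t-h+\psi)\dd\psi+\m B\bsig,\label{err}\\
\bsig&=\Delta\m u_h+\m K_2\dot{\m e}_{1h}+\bsig_1,\label{sigma}
\end{align}
where the TDE error $\bsig_1$ collects all terms not displayed. Equivalently,
\begin{align}
\ddot{\m e}_1={}&-\m K_1\m e_{1h}-\m K_2\int_{-\varsigma}^0\Omega_1(\psi)\m e_1(t-h+\psi)\dd\psi\nonumber\\
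&+\Delta\m u_h+\bsig_1.\label{err2}
\end{align}
A signal is called UUB if there is a number $b$ such that, for each bounded set of initial data, its norm is at most $b$ for all $t\ge t_0+T$, with some finite $T$. Both $b$ and $T$ must be uniform in $t_0$ and over the admissible disturbances.

For scalars $\beta>0$, $\xi>1$ and matrices $\m D,\m L>\m 0$, define
\begin{align*}
\m W&=\frac{h^2}{\beta}\m D,\quad
\kappa=\varsigma\!\int_{-\varsigma}^0\!\Omega_1^2(\psi)\dd\psi,\quad
\Fbar=\kappa(\m W+\m L),\\
\Ebar&=\beta\m P\m B_1\big(\m A_1\m D^{-1}\m A_1^T+\m B_1\m D^{-1}\m B_1^T\\
&\hspace{5.5em}+\m D^{-1}+\Bbar\m D^{-1}\Bbar^T\big)\m B_1^T\m P,\\
\Th_1&=\m Q-\Ebar-(1+\xi)\m W,\qquad
\Th_2=(\xi-1)\m W-\Fbar.
\end{align*}
Note that $\m W>\m 0$ and that $\Ebar,\Fbar$ are positive semidefinite. The stability condition of \cite{source} is
\begin{equation}\label{theta}
\Th=\begin{bmatrix}
\Th_1&\m P\Bbre&\m P\Bbar\m J\\
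\Bbre^T\m P&\Th_2&\m 0\\
\m J^T\Bbar^T\m P&\m 0&\m J^T\m L\m J
\end{bmatrix}>\m 0,
\end{equation}
with $\m J=[\m 0\ \ \m I]$. This choice of $\m J$ gives $\Th$ some zero rows and columns. That is only a notational defect, which is removed by taking $\m J=\m I$, so that the last diagonal block is $\m L$ as in \cite{roykar}. No argument below exploits it: \emph{all statements hold for both choices of $\m J$}.

\subsection{Comparison with the Existing Analysis}
The proof in \cite{source} uses a functional with eight terms, single and double Jensen inequalities, a sign condition on the blocks of $\m P$, a separate argument for the boundedness of $\hat c$, and four cases for \eqref{switch}--\eqref{adapt}. It also uses three constants that are required to bound closed-loop signals for all time. Two of them bound $\|\bsig_1\|$ and $\|\Delta\m u-\Delta\m u_h\|$. The third is the following $\Gamma$, which is introduced during that proof and enters its ultimate bound.

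\begin{assumption}\label{as:gamma}
There is a constant $\Gamma$ such that the solutions under consideration satisfy
\[
\frac h\beta\int_t^{t+h}(\m B\bsig(\theta))^T\m D\,\m B\bsig(\theta)\dd\theta\le\Gamma\qquad\text{for all }t\ge t_0.
\]
\end{assumption}

The proof of Theorem~\ref{th:main} uses none of these tools or bounds. The proof of Theorem~\ref{th:feas} retains only Assumption~\ref{as:gamma}.

\section{Stability and Parameter Selection}\label{sec:stab}
\subsection{Proof of the Stability Theorem}

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{th:main}
If $\m K_1,\m K_2,h$ and $\varsigma$ satisfy \eqref{theta} for some $\beta>0$, $\xi>1$ and $\m Q,\m D,\m L>\m 0$, then the closed-loop system \eqref{plant}, \eqref{aux}, \eqref{switch}, \eqref{adapt} is UUB.
\end{theorem}

\begin{proof}
The matrix
\[
\m A_0=\m A+\Bbre=\begin{bmatrix}\m 0&\m I\\ -\m K_1&\m 0\end{bmatrix}
\]
has trace zero. This trace is the sum of $\m x^T\m A_0\m x$ over an orthonormal basis of eigenvectors $\m x$ of $\m P$. Hence some unit vector $\m x$ satisfies $\m x^T\m A_0\m x\ge0$ and $\m P\m x=p\,\m x$ with $p>0$. For $\m v=[\m x^T\ \ {-\m x^T}\ \ \m 0]^T$, equation \eqref{lyap} gives
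\begin{align*}
\m v^T\Th\m v&=\m x^T(\Th_1+\Th_2)\m x-2\m x^T\m P\Bbre\m x\\
&=-2p\,\m x^T\m A_0\m x-\m x^T(\Ebar+2\m W+\Fbar)\m x<0.
\end{align*}
Thus \eqref{theta} is never satisfied, and the implication holds.
\end{proof}

The test vector has a mechanical meaning. Condition \eqref{theta} sees the kernel $\Omega_1$ only through its size $\kappa$, and it becomes easier to satisfy as $\kappa$ decreases. It would therefore also have to certify the kernel $\Omega_1=0$. In that case the nominal system is the undamped oscillator $\dot{\m e}=\m A_0\m e$, which has no strictly decreasing quadratic Lyapunov function.

\subsection{Direct Analysis under a Feasible Condition}
The obstruction lies in the coupling block $\m P\Bbre$, and under Assumption~\ref{as:gamma} that block is not needed. Consider
\begin{equation}\label{feas}
\Th_2>\m 0,\qquad
\Th_3:=\begin{bmatrix}\Th_1&\m P\Bbar\\ \Bbar^T\m P&\m L\end{bmatrix}>\m 0.
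\end{equation}
Both matrices are principal submatrices of $\Th$, so \eqref{feas} is a part of \eqref{theta}. Section~\ref{sec:param} shows that it can be satisfied. The only outside result required is the textbook root criterion for linear retarded equations, combined with variation of constants.

\begin{lemma}[{\cite[Chs.~6 and 7]{hale}}]\label{lem:linear}
Let $\mathcal L:C([-r,0],\mathbb R^k)\to\mathbb R^k$ be a bounded linear map. Suppose that $\dot{\m e}(t)=\mathcal L[\m e(t+\cdot)]$ has no solution $\exp(\lambda t)\m x$ with $\re\lambda\ge0$ and $\m 0\ne\m x\in\mathbb C^k$. Then there are $C,a>0$ such that, for every locally integrable $\m f$, each solution of $\dot{\m e}(t)=\mathcal L[\m e(t+\cdot)]+\m f(t)$, $t\ge t_0$, satisfies
\[
\|\m e(t)\|\le CR\,\mathrm e^{-a(t-t_0)}+C\int_{t_0}^t\mathrm e^{-a(t-\theta)}\|\m f(\theta)\|\dd\theta,
\]
where $R$ is the maximum of $\|\m e\|$ on $[t_0-r,t_0]$.
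\end{lemma}

\begin{theorem}\label{th:feas}
Let \eqref{feas} hold. There are $C,a>0$, depending only on $\m K_1,\m K_2,h,\varsigma$ and $\Omega_1$, such that every solution of \eqref{err} obeying Assumption~\ref{as:gamma} satisfies
\begin{equation}\label{bound}
\|\m e(t)\|\le CR\,\mathrm e^{-a(t-t_0)}+\frac{C}{1-\mathrm e^{-ah}}\sqrt{\frac{\beta\Gamma}{\lambda_{\min}(\m D)}}
\end{equation}
for $t\ge t_0$, where $R$ is the maximum of $\|\m e\|$ on $[t_0-h-\varsigma,t_0]$. In particular, the tracking error of these solutions is UUB.
\end{theorem}

\begin{proof}
\textbf{(1) Location of the roots:}
Suppose that $\exp(\lambda t)\m x$ solves \eqref{err} with the input $\bsig$ set to zero, where $\re\lambda\ge0$ and $\m x\ne\m 0$. Put
\[
z=\mathrm e^{-\lambda h},\quad
g=\int_{-h}^0\!\mathrm e^{\lambda\theta}\dd\theta,\quad
\omega=z\!\int_{-\varsigma}^0\!\Omega_1(\psi)\mathrm e^{\lambda\psi}\dd\psi.
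\]
Then $|z|\le1$, $|g|\le h$ and, by the Cauchy--Schwarz inequality, $|\omega|^2\le\kappa$. Equation \eqref{err} reads $\lambda\m x=(\m A_1+z\m B_1-\omega\Bbar)\m x$. Since $z=1-g\lambda$, it follows that
\begin{equation}\label{root}
\lambda\m x=\m A\m x-\omega\Bbar\m x-g\m B_1(\m A_1+z\m B_1-\omega\Bbar)\m x.
\end{equation}
For a real matrix $\m G$ and $\eta\in\mathbb C$, Young's inequality gives
\begin{align*}
2|g\eta\,\m x^*\m P\m B_1\m G\m x|\le{}&\beta\,\m x^*\m P\m B_1\m G\m D^{-1}\m G^T\m B_1^T\m P\m x\\
&+|\eta|^2\,\m x^*\m W\m x.
\end{align*}
Multiply \eqref{root} by $2\m x^*\m P$, take real parts, and use this inequality for $(\m G,\eta)=(\m A_1,1)$, $(\m B_1,z)$ and $(\Bbar,\omega)$. With $\m v=[\m x^T\ \ \omega\m x^T]^T$, the result is
\begin{align*}
2(&\re\lambda)\,\m x^*\m P\m x\\
&\le-\m x^*\big(\m Q-\Ebar-(2+\kappa)\m W\big)\m x-2\re(\omega\,\m x^*\m P\Bbar\m x)\\
&=-\m v^*\Th_3\m v-\m x^*\Th_2\m x-(\kappa-|\omega|^2)\,\m x^*\m L\m x<0.
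\end{align*}
This contradicts $\re\lambda\ge0$. Hence Lemma~\ref{lem:linear} applies to \eqref{err}, with $r=h+\varsigma$ and $\m f=\m B\bsig$.

\textbf{(2) The ultimate bound:}
By Assumption~\ref{as:gamma} and the Cauchy--Schwarz inequality, the integral of $\|\m B\bsig\|$ over any subinterval of $[t_0,\infty)$ of length at most $h$ is at most $\sqrt{\beta\Gamma/\lambda_{\min}(\m D)}$. Split the integral in Lemma~\ref{lem:linear} at $t-h,t-2h,\dots$ and sum the geometric series $\sum_{k\ge0}\mathrm e^{-akh}$. This gives \eqref{bound}.
\end{proof}

The ultimate bound in \cite{source} is expressed through a vector $\m e_f$ made of $\m e$, $\m e_h$ and their integrals against $\Omega_1$. An ultimate bound $b$ for $\m e$ gives the ultimate bound $b\sqrt{2+2\kappa}$ for $\m e_f$, so that formulation is covered too.

\subsection{Limits of the Stability Result}
By \eqref{sigma}, Assumption~\ref{as:gamma} concerns a closed-loop signal. Theorem~\ref{th:feas} is therefore conditional, as is the analysis in \cite{source}, and it makes no claim about $\hat c$. The next result shows that no better choice of the matrix condition would remove these limitations.

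\begin{proposition}\label{pr:limits}
Fix any $\m K_1,\m K_2,\m Q,h,\varsigma,\alpha,\epsilon,\gamma,\bar c,\underline c$ as in Section~\ref{sec:design}, any $\hat c(0)>\gamma$ and any $c>0$. Consider \eqref{switch}, \eqref{adapt} and \eqref{err2}, with zero error for $t\le0$.
\begin{enumerate}
\item[(a)] There is a solution with $\|\bsig_1\|,\|\bsig\|,\|\Delta\m u\|\le c$ for all $t$ and $\hat c(t)\to\infty$. It is also a trajectory of \eqref{plant}--\eqref{aux} with $\m M=\hat{\m M}=\m I$, $\m q^d=\m 0$ and $\m N=\m d(t)$, for a disturbance torque with $\|\m d\|\le c$.
\item[(b)] For any $b,T>0$, some input with $\|\bsig_1\|\le c$ produces $\|\m e(t)\|>b$ at a time $t\ge T$.
\end{enumerate}
\end{proposition}

\begin{proof}
The upper left block of \eqref{lyap} gives $\m P_2^T\m K_1+\m K_1^T\m P_2>\m 0$, so there is a vector $\m y$ with $\|\m P_2\m y\|=1$. Let $\varphi\ge0$ be smooth, with support in $(0,h)$ and integral $1$. Let $T_0\ge2h+\varsigma$ be an integer multiple of $h$. Take $0<\delta\le1$ with $\delta\max\varphi<\epsilon$. All $O(\delta)$ bounds below are uniform in $t$.

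\textbf{(1) Divergence of the gain:}
Prescribe the pulse train
\begin{equation}\label{pulses}
\m e_1(t)=\delta\sum_{j\ge1}\frac{(-1)^j}{j}\,\varphi(t-jT_0)\,\m y.
\end{equation}
Whenever $\m s\ne\m 0$ one has $\m s_h=\m 0$. Hence \eqref{adapt} reduces to $\dot{\hat c}=\bar c\|\m s\|$. Write $H_j=\sum_{i=1}^j1/i$. For $t=jT_0+\theta$ with $j\ge1$ and $0\le\theta<T_0$,
\begin{equation}\label{gain}
\hat c(t)=\hat c(0)+\bar c\,\delta\Big(H_{j-1}+\frac1j\int_0^\theta\varphi(\psi)\dd\psi\Big),
\end{equation}
which tends to infinity. Since $H_j/j\le1$, one nevertheless has $\Delta\m u=-\alpha\hat c\,\m s/\epsilon=O(\delta)$. Define $\bsig_1$ by \eqref{err2}. Then $\bsig_1$ and $\bsig$ are $O(\delta)$ as well.

\textbf{(2) Realization by a plant:}
Set $\m q=\m e_1$ and $\m r=\m u-\hat{\m q}^{(2)}_h$. With zero initial torque, \eqref{plant} gives $\btau(t)=\sum_{k\ge0}\m r(t-kh)$. For $0\le\theta<T_0$, the estimation windows at time $jT_0+\theta$ meet only the $j$th pulse. So \eqref{pulses} and \eqref{gain} give
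\[
\m r(jT_0+\theta)=\delta(-1)^j\Big(\frac{\m r_1(\theta)}{j}+\frac{H_{j-1}\m r_2(\theta)}{j}+\frac{\m r_3(\theta)}{j^2}\Big),
\]
where the $\m r_i$ are independent of $j$ and bounded uniformly in $\theta$ and $\delta$. Group the terms of $\btau(t)$ by the residue of $k$ modulo $T_0/h$. In each group $\theta$ is fixed and $j$ runs through an initial segment of the positive integers. The three alternating series in $j$ converge by Leibniz's test, so their partial sums are bounded. Thus $\btau=O(\delta)$ and $\m d:=\btau-\ddot{\m q}=O(\delta)$. A small $\delta$ proves (a).

\textbf{(3) A large tracking error:}
Follow \eqref{pulses} until $t_1=mT_0$, and let $\m e_1(t)=\delta\varphi(t-t_1)\m y$ on $[t_1,t_1+h]$. On this last interval $\Delta\m u_h=\m 0$. The input $\bsig_1$ defined by \eqref{err2} is therefore $O(\delta)$ on $[0,t_1+h]$, uniformly in the integer $m$. Fix $\delta$ so that $\|\bsig_1\|\le c$ there, and put $\bsig_1=\m 0$ afterwards. On $[t_1+h,t_1+2h]$, the right side of \eqref{err2} involves only values already prescribed. Integrating it gives
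\[
\dot{\m e}_1(t_1+2h)=-\frac{\alpha\delta}{\epsilon}\Big(\int_0^h\!\hat c(t_1+\theta)\varphi(\theta)\dd\theta\Big)\m P_2\m y+O(\delta),
\]
again uniformly in $m$. The integral is at least $\hat c(t_1)$, which tends to infinity with $m$. This proves (b).
\end{proof}

The solution in (a) obeys all three a priori bounds used in \cite{source}, so these bounds do not keep $\hat c$ bounded for any design. Moreover, $\Th$ depends neither on the plant nor on $\hat{\m M}$. If UUB refers to the full state $(\m e,\hat c)$, part (a) therefore shows that Theorem~\ref{th:main} is \emph{equivalent} to the infeasibility of \eqref{theta}. If UUB refers to $\m e$ alone, in the error dynamics with a bounded TDE error, part (b) gives the same equivalence. On either reading, the vacuity belongs to the statement and not to the proof given here.

\subsection{Selection of Parameters}\label{sec:param}
Let $\m K_1,\m K_2$ and $\m Q$ be given. Condition \eqref{feas} can be met for all sufficiently small $h$ provided that
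\begin{equation}\label{rule}
3\sqrt\kappa\,\|\m P\Bbar\|<\lambda_{\min}(\m Q).
\end{equation}
Since $\kappa=\varsigma^{-2}\int_{-1}^0p_1^2(\psi)\dd\psi$, every sufficiently long window satisfies \eqref{rule}.

To verify the claim, put $\mu=\lambda_{\min}(\m Q)/3$ and $\ell=\|\m P\Bbar\|^2/\mu$, so that \eqref{rule} reads $\kappa\ell<\mu$. Select
\[
\m D=\m I,\qquad\beta=h,\qquad\xi=1+\mu/h,\qquad\m L=\ell\,\m I.
\]
Then $\m W=h\m I$, $\Ebar=O(h)$ and $\Th_2=(\mu-\kappa\ell-\kappa h)\m I$. The Schur complement of $\m L$ in $\Th_3$ is
\[
\m Q-\Ebar-(\mu+2h)\m I-\ell^{-1}\m P\Bbar\Bbar^T\m P\ \ge\ (\mu-O(h))\,\m I.
\]
Both matrices are positive definite for small $h$, which gives \eqref{feas}.

\section{Conclusion}\label{sec:concl}
The stability theorem for TARC has been proved as stated by a trace argument, which shows that its matrix condition is infeasible. Under a feasible part of that condition, and the integral bound on the perturbation that the original proof assumes, the ultimate bound on the tracking error follows from a single estimate on the characteristic roots. No choice of gains, delay or window allows that integral bound to be replaced by a bound on the TDE error in the error dynamics, or keeps the switching gain bounded for all small disturbances. An unconditional guarantee for the full state would require a change in the controller itself.

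\end{document}
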